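\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Cp}{\mathsf{C}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Capacity Achieving Peak Power Limited Probability Measures: A Sharp Smoothness Condition and Worst-Case Bounds on the Number of Mass Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peak power limited scalar channel is known to have a finitely discrete optimal input probability measure (p.m.) if it is analytic in the input, obeys certain tail conditions, and is nondegenerate. Keeping nondegeneracy, we replace analyticity by integral bounds on the input derivatives that satisfy Carleman's condition, and we bound the number of mass points. Finite discreteness fails in every log-convex derivative class that violates this condition. For additive noise whose density is analytic in a strip of half-width $\tau$, with bounded $L^1$ norms on horizontal lines, we need no other hypothesis: The optimal input on $[-A,A]$ is unique and has $O(Ae^{\pi A/(2\tau)})$ mass points as $A\to\infty$. For Gaussian noise plus arbitrary independent interference the bound is $O(A^2)$. Both follow from one inequality that holds uniformly in the noise. Noises depending on $A$ show that neither the exponent $\pi/(2\tau)$ nor the order $A^2$ can be lowered in it.
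\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{very} transmitter has a limited peak power, and this limit often makes a finite constellation exactly optimal. Smith \cite{Smi} discovered the phenomenon for the scalar Gaussian channel: Its capacity achieving input p.m. is \emph{finitely discrete}, i.e., it has finite support. His argument combines the Kuhn--Tucker conditions with the identity principle for analytic functions. It was later adapted to quadrature, fading, and conditionally Gaussian channels \cite{ShaBar,AboTroSha,ChaHraKsc,ElmDum}.

Three works sought general conditions. Tchamkerten \cite{Tch} treated additive noise with an analytic density and controlled tails. Fahs and Abou-Faycal \cite{FahAbo} admitted heavier tails, while assuming a positive analytic density, a finite super-logarithmic moment, and conditions on two tail envelopes. Zambianchi, Paolini, and Dardari \cite[Theorem 1]{ZamPaoDar}, whose theorem is our starting point, dropped additivity. Their four conditions are analyticity in the input, upper and lower envelopes, uniform convergence of two complex integrals, and nondegeneracy. They asked which of these are really needed.

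None of these general results bounds the number of mass points. To our knowledge, such bounds exist only for particular channels, such as the Gaussian \cite{DytYag} and Poisson \cite{BarDytSha} ones, and for finite output alphabets. For Gaussian noise and amplitude $A$, Dytso \emph{et al.} \cite{DytYag} proved the bound $O(A^2)$. Lower bounds were given in \cite{WanBarDyt,FirBarDyt}, and Li \cite{Li} recently obtained the exact asymptotics, of order $A^{4/3}$. Li also reports an independent proof by Fan, Zou, Gao, and Wang.

In this paper we strengthen the theorem of \cite{ZamPaoDar} in three ways. For general nondegenerate channels, we weaken analyticity to quasi-analyticity and count the mass points. For additive noise that is analytic and boundedly integrable in a strip, we remove all positivity, moment, envelope, and entropy assumptions, and obtain a count with an absolute constant. Finally, we construct channels showing that the smoothness condition is the weakest of its kind and that the additive count has the right worst-case growth.

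Section~\ref{sec:not} fixes notation and Section~\ref{sec:main} states the results. The positive results are proved in Sections~\ref{sec:ex}, \ref{sec:reg}, and \ref{sec:count}, and their sharpness in Section~\ref{sec:sharp}. Examples and conclusions follow in Sections~\ref{sec:exa} and \ref{sec:con}. Appendix~\ref{app:exp} contains one deferred computation, and Appendix~\ref{app:thm} lists the theorems we quote.

\section{Notation and Basic Definitions}\label{sec:not}
Information is measured in nats. The input lies in a compact set $\mathbb S$.\footnote{Noncompact sets are allowed in \cite{ZamPaoDar}, but then an optimal input need not exist, as the Gaussian channel on $(-A,A)$ shows.} The channel is defined for all $x$ in a compact interval $J\supseteq\mathbb S$, by densities $p(y|x)$ with respect to a $\sigma$-finite measure $\mathrm dy$ on an arbitrary output space. For an input p.m. $\mu$, the output density, the marginal information density, and the mutual information are
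\[
p_\mu(y)=\int p(y|x)\ud\mu(x),\qquad i(x;\mu)=D\big(p(\cdot|x)\,\|\,p_\mu\big),\qquad I(\mu)=\int i(x;\mu)\ud\mu(x),
\]
where $D$ is the Kullback--Leibler divergence. The capacity $\Cp=\Cp(\mathbb S)$ is the supremum of $I$ over p.m.'s on $\mathbb S$. We often use the standard identity
\begin{equation}\label{eq:id}
\int i(x;\nu)\ud\mu(x)=I(\mu)+D(p_\mu\|p_\nu).
\end{equation}

An \emph{additive channel} has $p(y|x)=\varphi(y-x)$, with $\varphi$ a probability density on $\mathbb R$, and $\mathbb S=[-A,A]$. We let $R$ be the length of an interval to which $\varphi$ gives probability at least $3/4$. If $\varphi$ extends analytically to the strip $\Sigma_\tau=\{|\im z|<\tau\}$, we set
\[
B(\tau)=\sup_{|t|<\tau}\int|\varphi(y+\jj t)|\ud y\ \ge 1 .
\]
Otherwise $B(\tau)=\infty$. We write $\hat f(\xi)=\int f(x)e^{-\jj\xi x}\ud x$, and $\gamma_s$ for the centered Gaussian density of variance $s^2$. The letters $c,C$ denote positive constants that may change from line to line.

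\section{Framework and Main Results}\label{sec:main}
Let $(M_n)_{n\ge0}$ be positive and log-convex, i.e., $M_n^2\le M_{n-1}M_{n+1}$. We say that a channel is \emph{of class $\{M_n\}$} if there are measurable functions with $0<q(y)\le p(y|x)\le Q(y)<\infty$ for $x\in J$, such that $x\mapsto p(y|x)$ and
\[
d(x)=\int p(y|x)\ln\frac{Q(y)}{p(y|x)}\ud y
\]
are infinitely differentiable on $J$, and
\begin{equation}\label{eq:class}
|d^{(n)}(x)|+\int|\partial_x^np(y|x)|\ln\frac{Q(y)}{q(y)}\ud y\le M_n,\qquad x\in J,\ n\ge0 .
\end{equation}
The function $Q$ need not be integrable. For an additive channel one may take $Q$ constant, and then $d$ is constant too.

We will see that a channel of any such class has optimal inputs, and that they share one output density $p_*$, hence one marginal information density $i_*$. Our conditions are the following.
\begin{enumerate}
\item[(C1)] The channel is of class $\{M_n\}$, and Carleman's condition $\sum_{n\ge1}M_{n-1}/M_n=\infty$ holds.
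\item[(C2)] The number $\Delta=\max_{x\in J}|i_*(x)-\Cp|$ is positive.
\end{enumerate}

\begin{theorem}\label{th:gen}
Under (C1) and (C2), there is a finite set that carries every capacity achieving input p.m. Its cardinality $K$ satisfies
\begin{equation}\label{eq:bang}
\sum_{\ln(M_0/\Delta)<n\le K}\frac{M_{n-1}}{M_n}<e\,|J| ,
\end{equation}
where $|J|$ is the length of $J$. If the densities $p(\cdot|x)$, $x\in\mathbb S$, are linearly independent, the optimal input is unique.
\end{theorem}

The next proposition verifies the conditions without envelopes and without knowledge of $p_*$.

\begin{proposition}\label{prop:check}
(a) Suppose that every $p(y|\cdot)$ extends to a zero-free analytic function on one open set $\mathbb D\supset J$, and that $\sup_{w\in\mathbb D}\int|p(y|w)|\ud y<\infty$. Then (C1) holds with $M_n=C^{n+1}n!$ for some $C$.

(b) Under (C1), $\Delta\ge\Cp(J)-\Cp(\mathbb S)$. If moreover the output is real and $p(y|x')/p(y|x)$ is nondecreasing in $y$ whenever $x<x'$, then $2\Delta\ge D(p(\cdot|x_2)\|p(\cdot|x_1))$, where $x_1=\max\mathbb S$ and $x_2=\max J$.
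\end{proposition}

\begin{remark}
Take $J=\mathbb S=[-A,A]$. Each variant of condition 4 of \cite{ZamPaoDar} implies (C2), by Section VI there. That paper requires $\ln p(y|w)$ to be analytic, so $p(y|\cdot)$ is zero-free. Moreover,
\[
|p(y|w)|\le|p(y|w)\ln p(y|w)|+|p(y|w)\ln p_\mu(y)|+e\,\mathbf 1\{p_\mu(y)>1/e\}.
\]
Hence Proposition~\ref{prop:check}(a) applies when the uniform convergence in its condition 3 is absolute. If the convergence is only conditional, $i_*$ is still analytic \cite[Sec.~V]{ZamPaoDar}, and our counting step, which uses only bounds on the derivatives of $i_*$, applies unchanged.
\end{remark}

For additive channels a single hypothesis suffices. The density may have real zeros, no finite moment, and infinite differential entropy.

\begin{theorem}\label{th:add}
Suppose that an additive channel has $B(\tau)<\infty$ for some $\tau>0$. Then, for every $A>0$, it has a unique optimal input p.m., whose support has cardinality
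\begin{equation}\label{eq:add}
K\le C\,e^{\pi A/(2\tau)}\Big[1+\frac A\tau+\ln B(\tau)+\ln\Big(1+\frac R\tau\Big)\Big],
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Adding an independent variable to the noise cannot increase $B(\tau)$, and $\gamma_1$ has $B(\tau)=e^{\tau^2/2}$. The choice $\tau=1+A$ therefore gives the following.

\begin{corollary}\label{cor}
If the noise is a standard Gaussian variable plus arbitrary independent interference, then $K\le C[1+A^2+\ln(1+R)]$, with $C$ absolute.
\end{corollary}

Our last theorem shows that these results are sharp.

\begin{theorem}\label{th:sharp}
In parts (a) and (b), $c$, $C$, and $A_0$ are suitable absolute constants.
\begin{enumerate}
\item[(a)] Whenever $A/\tau\ge A_0$, some noise density has $B(\tau)\le C$, $R\le CA$, and
\[
K\ge c\,\frac{e^{\pi A/(2\tau)}}{\ln(A/\tau)} .
\]
\item[(b)] Whenever $A\ge A_0$, some noise as in Corollary~\ref{cor} has $R\le CA$ and $K\ge cA^2$.
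\item[(c)] Let $(M_n)$ be positive and log-convex with $\sum M_{n-1}/M_n<\infty$. Let $A>0$, and let $\nu$ be any symmetric p.m. with compact support in $(-A,A)$. Then there is an additive channel, with a positive entire noise density, whose unique optimal input is
\begin{equation}\label{eq:mu0}
\mu_0=\tfrac38(\delta_{-A}+\delta_A)+\tfrac14\nu .
\end{equation}
With $J=\mathbb S$, this channel satisfies (C2) and is of class $\{H^{n+1}M_n\}$ for some $H$. It also satisfies conditions 1, 2, and 4 of \cite{ZamPaoDar}.
\end{enumerate}
\end{theorem}

Thus, among noises with $B(\tau)\le C$ and $R\le CA$, the largest number of mass points satisfies
\[
\ln K=\frac{\pi A}{2\tau}+O\Big(\ln\frac A\tau\Big),\qquad A/\tau\to\infty .
\]
For Gaussian noise plus interference with $R\le CA$, the largest number has order exactly $A^2$, against $A^{4/3}$ without interference \cite{Li}. Part (c) shows that Carleman's condition cannot be relaxed, and that condition 3 of \cite{ZamPaoDar} cannot simply be deleted.

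\section{Existence of an Optimal Input p.m.}\label{sec:ex}
The first lemma is classical \cite{Smi}. We give a proof that needs no finite entropies.

\begin{lemma}\label{lem:kt}
Suppose that $i(\cdot;\nu)$ is finite and continuous on $\mathbb S$ for every p.m. $\nu$ on $\mathbb S$. Then optimal inputs exist and share one output density. Moreover, $i_*\le\Cp$ on $\mathbb S$, with equality on the support of each optimal input.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:id}, $I(\mu)=\min_\nu\int i(x;\nu)\ud\mu$. So $I$ is weakly upper semicontinuous and has a maximizer $\mu$. For $x\in\mathbb S$ and $\mu_t=(1-t)\mu+t\delta_x$, \eqref{eq:id} gives
\[
\Cp\ge I(\mu_t)\ge(1-t)\Cp+t\,i(x;\mu_t).
\]
Thus $i(x;\mu_t)\le\Cp$. Letting $t\to0$, lower semicontinuity of $D$ gives $i(x;\mu)\le\Cp$. Equality on the support follows from $I(\mu)=\Cp$ and continuity. For another maximizer $\mu'$ we get $\Cp+D(p_{\mu'}\|p_\mu)=\int i(x;\mu)\ud\mu'\le\Cp$, so $p_{\mu'}=p_\mu$.
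\end{IEEEproof}

For additive channels, nondegeneracy is automatic and quantitative.

\begin{lemma}\label{lem:gap}
An additive channel satisfying the hypothesis of Lemma~\ref{lem:kt} has a unique optimal input. There are $x_+\in(A,A+1]$ and $x_-\in[-A-1,-A)$ with
\[
i_*(x_\pm)-\Cp\ge\frac1{2(2A+R+1)^2}.
\]
\end{lemma}
\begin{IEEEproof}
Since $\hat\varphi\ne0$ near the origin, the Fourier transforms of two optimal inputs agree there. They are entire, so they agree everywhere.

The density $p_*$ gives mass at least $3/4$ to an interval of length $2A+R$. For $k=\lfloor2A+R\rfloor+1$, this implies $\|p_*(\cdot-k)-p_*\|_1\ge1$. Hence $\|p_*(\cdot-1)-p_*\|_1\ge1/k$. If $\mu_*$ is the optimal input, \eqref{eq:id} and Pinsker's inequality give
\[
\int i_*(x+1)\ud\mu_*(x)=\Cp+D\big(p_*(\cdot-1)\|p_*\big)\ge\Cp+\frac1{2k^2}.
\]
So $i_*\ge\Cp+1/(2k^2)$ at some point of $[-A+1,A+1]$. By Lemma~\ref{lem:kt} this point exceeds $A$. The opposite shift gives $x_-$.
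\end{IEEEproof}

\section{Regularity of $i(x;\mu)$}\label{sec:reg}
\subsection{General Channels}
Consider a channel of class $\{M_n\}$ and put $H_n(x)=\int\partial_x^np(y|x)\ln(Q/p_\mu)\ud y$. Since $0\le\ln(Q/p_\mu)\le\ln(Q/q)$, each $H_n$ is bounded. Fubini's theorem gives $H_n(x')-H_n(x)=\int_x^{x'}H_{n+1}$. So every $H_n$ is continuous and $H_n'=H_{n+1}$. As $i(\cdot;\mu)=H_0-d$, this function is smooth and
\begin{equation}\label{eq:der}
0\le i(x;\mu)\le M_0,\qquad|\partial_x^ni(x;\mu)|\le M_n,\qquad x\in J .
\end{equation}
In particular, Lemma~\ref{lem:kt} applies.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:check}]
(a) Choose convex open sets with $J\subset\mathbb D_1\Subset\mathbb D_2\Subset\mathbb D$. Put $Q(y)=\sup_{\mathbb D_2}|p(y|\cdot)|$ and $q(y)=\min_Jp(y|\cdot)$. The mean value inequality on discs shows that $Q$ is integrable.

The function $h_y(w)=\ln(Q(y)/p(y|w))$ is analytic on $\mathbb D_2$, is real on $J$, and has nonnegative real part. By the Harnack and Borel--Carath\'eodory inequalities, $|h_y(w')|\le C\re h_y(w)$ for all $w,w'\in\mathbb D_1$, with $C$ independent of $y$. Therefore, on $\mathbb D_1$,
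\[
|p(y|w)|\Big(|h_y(w)|+\ln\frac{Q(y)}{q(y)}\Big)\le2CQ(y)\,e^{-\re h_y(w)}\re h_y(w)\le CQ(y).
\]
Cauchy's estimates now give \eqref{eq:class}.

(b) By \eqref{eq:id}, $\Cp(J)\le\max_Ji_*$, which is the first claim. For the second, write
\[
i_*(x_2)-i_*(x_1)=D\big(p(\cdot|x_2)\|p(\cdot|x_1)\big)+\int\big[p(y|x_2)-p(y|x_1)\big]\ln\frac{p(y|x_1)}{p_*(y)}\ud y .
\]
The logarithm is nondecreasing in $y$, and $p(\cdot|x_2)$ stochastically dominates $p(\cdot|x_1)$. So the integral is nonnegative.
\end{IEEEproof}

\subsection{Additive Channels}
Here there may be no lower envelope, since $\varphi$ may vanish. We control its logarithm on average instead. Let $\varepsilon=1/(8(1+A))$. All constants in this subsection are absolute. We need a form of the weak Harnack inequality.

\begin{lemma}\label{lem:har}
If $v\ge0$ is superharmonic on $\Sigma_{1-\varepsilon}$, then
\[
\int_a^{a+1}v(t)\ud t\le C\varepsilon^{-1}e^{2|\re z-a|}\,v(z),\qquad a\in\mathbb R,\ z\in\Sigma_{1-2\varepsilon}.
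\]
\end{lemma}
\begin{IEEEproof}
Call the integral $S$. In the strip $0<\im z<3/4$, the function $v$ dominates the Poisson integral of its values on $[a,a+1]$. Hence $v\ge cS$ on the closed disc of radius $1/8$ about $\zeta=a+3\jj/8$. The Green function $\mathcal G_{1-\varepsilon}(\cdot,\zeta)$ in \eqref{eq:green} is at most $C$ on the boundary of this disc. By the minimum principle, $v\ge cS\,\mathcal G_{1-\varepsilon}(\cdot,\zeta)$ outside it. For $z\in\Sigma_{1-2\varepsilon}$, formula \eqref{eq:green} has $k\le2$, $\cos(k\im z)\ge\varepsilon$, and $\cos(k\im\zeta)\ge1/2$. So $\mathcal G_{1-\varepsilon}(z,\zeta)\ge c\varepsilon e^{-2|\re z-a|}$.
\end{IEEEproof}

\begin{proposition}\label{prop:ext}
Let $B=B(1)<\infty$. For each p.m. $\mu$ on $[-A,A]$, the function $i(\cdot;\mu)$ is finite on $\mathbb R$ and extends analytically to $\Sigma_{1-2\varepsilon}$, with $|i(w;\mu)|\le CBe^{3A+2|\re w|}$.
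\end{proposition}
\begin{IEEEproof}
\emph{A zero-free majorant.} Define
\[
\bar\varphi(y)=\int_{-1}^1|\varphi(y+\jj t)|\ud t,\qquad Q(z)=\varepsilon^{-2}\int\bar\varphi(y)\sech\frac{z-y}2\ud y .
\]
Then $\int_{\mathbb R}Q\le4\pi B\varepsilon^{-2}$. For $|t|\le1$, the number $\sech((y+\jj t)/2)$ has argument in $[-1/2,1/2]$ and modulus between $\sech(y/2)$ and $\sech(y/2)/\cos(1/2)$. Also $|\tanh((y+\jj t)/2)|\le1$. Hence, on $\Sigma_1$,
\[
\cos(1/2)\,Q(\re z)\le|Q(z)|\le\frac{Q(\re z)}{\cos(1/2)},\qquad|(\ln Q)'(z)|\le1 .
\]
For $z\in\Sigma_{1-\varepsilon}$, the mean value inequality gives
\[
|\varphi(z)|\le\frac1{\pi\varepsilon^2}\int_{\re z-1}^{\re z+1}\bar\varphi(y)\ud y\le|Q(z)|,
\]
because $\cos(1/2)\sech(1/2)>1/\pi$. Thus $v=\ln|Q/\varphi|$ is nonnegative and superharmonic there.

\emph{A cross-entropy bound.} Fix $x\in\mathbb R$ and $w\in\Sigma_{1-2\varepsilon}$. For integer $k$, let $S_k=\int_k^{k+1}v(y-x)\ud y$. Lemma~\ref{lem:har} gives $v(y-w)\ge S_k/T$ for $y\in[k,k+1]$, where $T=C\varepsilon^{-1}e^{2|\re w-x|}$. Since $|\varphi|=|Q|e^{-v}$ and $Se^{-S/T}\le T$,
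\begin{equation}\label{eq:cross}
\int|\varphi(y-w)|\,v(y-x)\ud y\le\sum_kS_ke^{-S_k/T}\sup_{y\in[k,k+1]}|Q(y-w)|\le CB\varepsilon^{-3}e^{2|\re w-x|}.
\end{equation}

\emph{The extension.} Put $\Lambda=\ln(Q/p_\mu)$ on $\mathbb R$. The bound $|(\ln Q)'|\le1$ and Jensen's inequality give
\[
-A\le\Lambda(y)\le A+\int v(y-x)\ud\mu(x).
\]
By \eqref{eq:cross} and $\varepsilon^{-3}\le Ce^A$, we obtain $\int|\varphi(y-w)\Lambda(y)|\ud y\le CBe^{3A+2|\re w|}$. For real $w$,
\[
i(w;\mu)=-\int\varphi v\ud y+\int\varphi(y)\ln\frac{Q(y)}{Q(y+w)}\ud y+\int\varphi(y-w)\Lambda(y)\ud y .
\]
The first term is a constant of modulus at most $\int Q$. The second is analytic on $\Sigma_1$ and has modulus at most $|w|$. The third has an analytic integrand whose $L^1$ norm is locally bounded in $w$. The mean value inequality then supplies a local integrable majorant, so this term is analytic too.
\end{IEEEproof}

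\section{Counting the Mass Points}\label{sec:count}
As in \cite{DytYag,BarDytSha}, we bound the support by counting zeros of $i_*-\Cp$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gen}]
By Lemma~\ref{lem:kt}, every optimal input is carried by the zeros of $i_*-\Cp$ in $\mathbb S$. By \eqref{eq:der}, the $n$th derivative of this function is bounded by $M_n$ for all $n\ge0$, and its maximum modulus on $J$ is $\Delta$. Bang's theorem (Appendix~\ref{app:thm}) gives finiteness and \eqref{eq:bang}. Two optimal inputs live on this finite set and have the same output density, which proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:add}]
Rescale so that $\tau=1$. By Proposition~\ref{prop:ext}, Lemmas~\ref{lem:kt} and \ref{lem:gap} apply, and $\Cp\le CBe^{5A}$. The function
\[
U(w)=\big(i_*(w)-\Cp\big)e^{-(w-x_+)^2}
\]
is analytic on $\Sigma_{1-2\varepsilon}$, with $|U|\le CBe^{7A}$. It vanishes at every support point. For $x\in[0,A]$ we have $0<x_+-x\le A+1$. So \eqref{eq:green}, with $k=\pi/(2-4\varepsilon)\le\frac\pi2(1+4\varepsilon)$, gives
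\[
\mathcal G_{1-2\varepsilon}(x_+,x)=\ln\coth\frac{k(x_+-x)}2\ge2e^{-k(A+1)}\ge ce^{-\pi A/2}.
\]
By \eqref{eq:jensen} and Lemma~\ref{lem:gap}, the number of support points in $[0,A]$ is at most
\[
Ce^{\pi A/2}\ln\big[CBe^{7A}(2A+R+1)^2\big].
\]
The same argument with $x_-$ handles $[-A,0]$, and \eqref{eq:add} follows.
\end{IEEEproof}

\section{About Sharpness}\label{sec:sharp}
We prove Theorem~\ref{th:sharp} by fixing an input $\mu_0$ of the form \eqref{eq:mu0} and then designing the noise. A nearly Gaussian noise component contributes a convex function to $i(x;\mu_0)$. A very wide component modulated at frequency $\xi$ contributes a multiple of $\cos\xi x$. We choose the weights so that these contributions cancel, exactly or nearly, away from $\pm A$.

Throughout, $A\ge2$ and $\xi_n=\pi n/A$. Note that $m_n=\hat\mu_0(\xi_n)$ satisfies $1/2\le(-1)^nm_n\le1$. In part (c), constants may depend on $(M_n)$.

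\subsection{Three Windows}
Each part uses modulation depths $a_n\in(0,1/2]$ and an even probability density $\rho$, the \emph{window}. In each case $\rho(x)e^{x^2/8}$ is log-concave and $\hat\rho>0$.

For (b), take $\rho=\gamma_2$ and $a_n=\frac12e^{-\xi_n^2/2}$.

For (a) and (c), take $a_n=1/2$ and $\rho$ proportional to $(F*F)\theta$. Here $\theta(x)=\sech(x/4)e^{-x^2/8}$, and $F$ is an even, integrable, log-concave function chosen below. Up to constant factors, $\hat\theta$ is the convolution of $\sech(2\pi\xi)$ with a Gaussian, and $\hat\rho$ is $\hat F^2*\hat\theta$. Hence $\int\hat\theta e^{\pi|\xi|}\ud\xi<\infty$, $\hat\rho>0$, and $|(\ln\hat\rho)'|\le2\pi$. For every nondecreasing $\Psi\ge0$, it follows that
\begin{equation}\label{eq:win}
\hat\rho(\xi)\ge e^{-2\pi|\xi|},\qquad\sum_{n\ge1}\hat\rho(\xi_n)\Psi(\xi_n)\le CA\int_0^\infty\hat\rho\,\Psi\ud\xi .
\end{equation}

For (a), let $F(x)=\exp(-\cosh x-x^2)$. Then $|F(x+\jj t)|\le Ce^{-x^2}$ for $|t|\le\pi/2$, so $\int\hat F^2e^{\pi|\xi|}\ud\xi<\infty$ by Plancherel's theorem. Also $\cosh t+\cosh(x-t)\ge e^{|x|/2}$. Therefore
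\begin{equation}\label{eq:wina}
\int\hat\rho\,e^{\pi|\xi|}\ud\xi<\infty,\qquad\rho(x)\le C\exp(-e^{|x|/2}).
\end{equation}

For (c), we use the classical infinite convolution \cite[Sec.~1.3]{Hor}. Let $l_k$ be proportional to $M_{k-1}/M_k$, with $\sum_{k\ge1}l_k=1/2$. Let $F$ be the convolution of the uniform densities on the intervals $[-l_k,l_k]$. Then $|\xi|^k|\hat F(\xi)|\le(l_1\cdots l_k)^{-1}\le C^{k+1}M_k$. In particular, $\xi^2\hat F$ is integrable. Since $l_k$ is nonincreasing, $kl_k\le1/2$, whence $k!\le C^{k+1}M_k$. Consequently
\begin{equation}\label{eq:winc}
\rho(x)=0\ \text{ for }|x|\ge1,\qquad\int\hat\rho\,|\xi|^{k+2}\ud\xi\le C^{k+1}M_k\quad(k\ge0).
\end{equation}

In all three cases,
\begin{equation}\label{eq:sum}
\sum_{n\ge1}a_n^{-2}\hat\rho(\xi_n)(1+\xi_n^{-2})\le CA^2 .
\end{equation}

\subsection{A Periodic Majorant}
The next lemma is a one-sided approximation in the spirit of Beurling and Selberg (see \cite{Vaa}). What matters here is that the coefficients have prescribed signs, since they will become probabilities.

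\begin{lemma}\label{lem:maj}
Let $f$ be even and twice continuously differentiable, with $1/(4s^2)\le f''\le2/s^2$ on $\mathbb R$. There are numbers $g_n=g_n(f)$ and $0<\lambda\le CA/s^2$ such that
\begin{equation}\label{eq:box}
c_1s^{-2}\hat\rho(\xi_n)\le g_n\le C_1s^{-2}\hat\rho(\xi_n)(1+\xi_n^{-2}),\qquad n\ge1,
\end{equation}
and such that $u(x)=g_0+\sum_{n\ge1}(-1)^ng_n\cos\xi_nx-(\rho*f)(x)$ satisfies
\begin{equation}\label{eq:u}
0\le u(x)\le\lambda\sum_{k\text{ odd}}\rho(x-kA)\quad(|x|\le A),\qquad u(\pm A)\le\lambda\sum_{k\ne0}\rho(2kA).
\end{equation}
The constants depend only on $\rho$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde f$ be the $2A$-periodic function equal to $f$ on $[-A,A]$, and let $h=f-\tilde f\ge0$. Put
\[
\lambda=\frac1{\rho(0)}\int_0^\infty\rho(t)h(A+t)\ud t,\qquad g(x)=(\rho*\tilde f)(x)+\lambda\sum_{k\text{ odd}}\rho(x-kA).
\]
For $t\ge0$ we have $At/4\le s^2h(A+t)\le4At+t^2$. So $cA/s^2\le\lambda\le CA/s^2$. Two integrations by parts show that the $n$th cosine coefficient of $g$ is $(-1)^ng_n$, where
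\begin{equation}\label{eq:gn}
g_n=\frac{\hat\rho(\xi_n)}A\Big[\lambda+\frac1{\xi_n^2}\int_{-A}^Af''(x)\big(1-(-1)^n\cos\xi_nx\big)\ud x\Big].
\end{equation}
This proves \eqref{eq:box}. Let $g_0$ be the mean of $g$. Then
\[
u(x)=\lambda\sum_{k\text{ odd}}\rho(x-kA)-V(x)-V(-x),\qquad V(x)=\int_0^\infty\rho(A-x+t)h(A+t)\ud t .
\]
Log-concavity gives $\rho(a+t)\rho(0)\le\rho(a)\rho(t)$ for $a,t\ge0$. Hence $0\le V(x)\le\lambda\rho(A-x)$ for $x\le A$, and $V(A)=\lambda\rho(0)$. This proves \eqref{eq:u}.
\end{IEEEproof}

\subsection{The Noise Density}
Let $\beta(t)=t/(1+\sqrt{1-t^2})$ and $\kappa_n=a_n\beta(a_n|m_n|)$, so that $a_n^2/4\le\kappa_n\le a_n^2$. Let $\Omega$ be the set of sequences $\omega=(\omega_n)_{n\ge1}$ for which $\kappa_n\omega_n$ lies between the two bounds in \eqref{eq:box}. Fix $s=C_0A$, with $C_0\ge2$ so large that $\sum\omega_n\le1/10$ on $\Omega$. This is possible by \eqref{eq:sum}.

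The main noise component is $\varphi_0=\rho*\gamma_s$. Put $p_0=\varphi_0*\mu_0$ and $f_0=-\gamma_s*\ln p_0$. For any p.m. $\mu$, the function $-(\ln(\gamma_s*\mu))''$ equals $s^{-2}$ minus $s^{-4}$ times a posterior variance. It is thus at most $s^{-2}$, and it is at least $3/(4s^2)$ for $\mu=\mu_0$. Since $4+4s^2/3\le2s^2$, Theorem~\ref{th:lc} gives $1/(2s^2)\le-(\ln p_0)''\le1/s^2$. Therefore
\begin{equation}\label{eq:f0}
1/(2s^2)\le f_0''\le1/s^2 .
\end{equation}

The other components are built from the entire probability density
\[
b(y)=\frac{\cosh1-\cos y}{\pi(1+y^2)\sinh1},\qquad\hat b(\xi)=\frac{\sinh\max(1-|\xi|,0)}{\sinh1}.
\]
It is comparable to $1/(1+y^2)$ on $\mathbb R$, and
\begin{equation}\label{eq:b}
|b(y+\jj t)|+|b'(y+\jj t)|\le Ce^{|t|}b(y).
\end{equation}
For a large $L\ge A$, put $s_n=L^{n^2}$ and $b_n(y)=b(y/s_n)/s_n$. For $\omega\in\Omega$, define
\[
\varphi_n(y)=b_n(y)(1+a_n\cos\xi_ny),\qquad\varphi=\frac1Z\Big(\varphi_0+\sum_{n\ge1}\omega_n\varphi_n\Big),\qquad Z=1+\sum_{n\ge1}\omega_n .
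\]
Every $\varphi_n$, $n\ge0$, is a positive even probability density with $\hat\varphi_n\ge0$. Since $\varphi_0$ has weight at least $10/11$, we may take $R\le CA$ for $\varphi$. The following expansion is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
For the noise density $\varphi$,
\[
Z\,i(x;\mu_0)=\mathrm{const}+\big(\rho*(f_0+r_0)\big)(x)-\sum_{n\ge1}(-1)^n\kappa_n\omega_n\cos\xi_nx+\sum_{n\ge1}\omega_nr_n(x),
\]
where the $r_n$ are even. As $L\to\infty$ with $A$ fixed, uniformly in $\omega\in\Omega$ and $x\in\mathbb R$,
\[
|r_0(x)|+|r_0''(x)|\le o(1)(1+x^4),\qquad\omega_n|r_n(x)|\le C_AL^{-n/4}(1+x^2)\quad(n\ge1).
\]
For $n\ge1$, we have $\chi*r_n=r_n$ for every Schwartz function $\chi$ with $\hat\chi=1$ on $[-\xi_n-1,\xi_n+1]$.
\end{lemma}

\subsection{Proof of Parts (a) and (b)}
Take $\omega_n=g_n(f_0)/\kappa_n$. Let $\nu$ be uniform on $[-\ell,\ell]$, with $\ell=1$ in (a) and $\ell=A/2$ in (b).

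We first check that the noise is admissible. In (a), rescale so that $\tau=\pi$. Then \eqref{eq:win}, \eqref{eq:wina}, \eqref{eq:box}, and \eqref{eq:b} give
\[
B(\pi)\le C+C\sum_n\omega_ne^{\pi\xi_n}\le C .
\]
In (b), let $G$ be standard Gaussian and put $\psi_n(y)=\mathbb E\,\varphi_n(y+\jj G)$. Then $\hat\psi_n(\xi)=e^{\xi^2/2}\hat\varphi_n(\xi)$, so $\varphi_n=\gamma_1*\psi_n$. By \eqref{eq:b}, $|b_n(y+\jj t)-b_n(y)|\le Ce^{2|t|}b_n(y)/s_n$. Hence
\[
\psi_n(y)=b_n(y)\big[1+\tfrac12\cos\xi_ny+O(e^{2\xi_n}/s_n)\big].
\]
This real function is positive for all $n\ge1$ once $L$ is large. As $\varphi_0$ is Gaussian with variance above $1$, the density $\varphi$ is the convolution of $\gamma_1$ with a probability density.

In both cases Theorem~\ref{th:add} provides an optimal input $\mu_*$, with mass points $x_1,\dots,x_K$. To bound $K$ from below we combine stability of the output with trigonometric moments, following the strategy of \cite{WanBarDyt}. By \eqref{eq:u}, $\int u\ud\mu_0\le\eta$, where
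\[
\eta=C\exp(-e^{(A-1)/2})\ \text{ in (a)},\qquad\eta=Ce^{-A^2/32}\ \text{ in (b)}.
\]
By Lemma~\ref{lem:exp}, we can choose $L$ so that $Z\,i(x;\mu_0)+u(x)$ is within $\eta$ of a constant on $[-A,A]$. Since $u\ge0$ and $I(\mu_*)\ge I(\mu_0)$, identity \eqref{eq:id} yields
\[
D(p_*\|p_{\mu_0})\le\int i(x;\mu_0)\ud(\mu_*-\mu_0)\le3\eta .
\]
Also $\hat\varphi(\xi_n)\ge\omega_na_n/(2Z)\ge cA^{-2}\hat\rho(\xi_n)$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:mom}
|\hat\mu_*(\xi_n)-\hat\mu_0(\xi_n)|\le CA^2\sqrt\eta\,/\hat\rho(\xi_n).
\end{equation}

Consider $\Pi(x)=\prod_{k=1}^K\sin^2\big(\pi(x-x_k)/(2A)\big)$, for which $\int\Pi\ud\mu_*=0$. It is a linear combination of the functions $e^{\jj\xi_nx}$, $|n|\le K$, and the moduli of its coefficients sum to at most $1$. We have $|\sin(\pi t/(2A))|\ge\operatorname{dist}(t,2A\mathbb Z)/A$. The mean of $\ln\operatorname{dist}(t,2A\mathbb Z)$ over any interval of length $2\ell$ is at least $\ln(\ell/e)$. By Jensen's inequality and \eqref{eq:mom},
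\[
\frac14\Big(\frac\ell{eA}\Big)^{2K}\le\int\Pi\ud\mu_0\le\frac{CA^2\sqrt\eta}{\min_{1\le n\le K}\hat\rho(\xi_n)}.
\]
Taking logarithms gives
\begin{align*}
2K\ln(eA)+2\pi^2K/A&\ge\tfrac12e^{(A-1)/2}-C\ln A&&\text{in (a)},\\
2K\ln(2e)+2\pi^2K^2/A^2&\ge A^2/64-C\ln A&&\text{in (b)}.
\end{align*}
For large $A$, these imply $K\ge ce^{A/2}/\ln A$ and $K\ge cA^2$, respectively. \hfill$\blacksquare$

\subsection{Proof of Part (c)}
Rescale so that $A\ge2$ and $\nu$ is carried by $[-A+1,A-1]$. This affects only the constant $H$. The remainders in Lemma~\ref{lem:exp} must now be cancelled exactly, so we absorb them into $f$.

Fix an even smooth cutoff $\sigma$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $\chi_n$ by $\hat\chi_n(\xi)=\sigma(\xi/(\xi_n+1))/\hat\rho(\xi)$. Then $r_n=\rho*\chi_n*r_n$. The derivatives of $\hat\rho$ are bounded, so \eqref{eq:win} and Plancherel's theorem give
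\[
\int(1+t^2)\big(|\chi_n(t)|+|\chi_n''(t)|\big)\ud t\le C^n ,
\]
with $C$ independent of $L$. Put
\[
f_\omega=f_0+r_0+\sum_{n\ge1}\omega_n\,\chi_n*r_n .
\]
For $L$ large, Lemma~\ref{lem:exp} shows that this series and its second derivative converge uniformly over $\omega\in\Omega$ and $|x|\le A+1$. By \eqref{eq:f0} we can fix $L$ so that $1/(4s^2)\le f_\omega''\le2/s^2$ there. Outside this interval, redefine $f_\omega$ by continuing $f_\omega''$ as a constant. By \eqref{eq:winc}, this does not change $\rho*f_\omega$ on $[-A,A]$.

Lemma~\ref{lem:maj} shows that $\omega\mapsto(g_n(f_\omega)/\kappa_n)_{n\ge1}$ maps $\Omega$ into itself. The set $\Omega$ is convex, compact, and metrizable in the product topology. To check continuity, let a sequence in $\Omega$ converge coordinatewise. Then $p_{\mu_0}$ converges pointwise, and $|\ln p_{\mu_0}(y)|$ is bounded by a fixed multiple of $\ln(2+|y|)$. By \eqref{eq:r0}, \eqref{eq:rn}, and dominated convergence, $f_\omega''$ converges pointwise and boundedly. So $\lambda$ and each $g_n$ in \eqref{eq:gn} converge.

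The Schauder--Tychonoff theorem gives a fixed point $\omega$. For this choice,
\[
Z\,i(x;\mu_0)=\mathrm{const}-u(x),\qquad|x|\le A,
\]
where $u$ is associated with $f_\omega$. By \eqref{eq:u} and \eqref{eq:winc}, $u$ is nonnegative and vanishes on the support of $\mu_0$. By \eqref{eq:id}, $\mu_0$ is optimal. The cosine series has zero derivative at $A$, so $u'(A)=-(\rho*f_\omega')(A)<0$. Thus $i(\cdot;\mu_0)$ is not constant on $\mathbb S$.

It remains to check regularity. Constants may now depend on $A$ and $L$. The density $\varphi$ is entire, because $|\varphi_n(z)|\le CL^{-n^2}e^{(1+\xi_n)|\im z|}$. Take $Q=\sup_{\mathbb R}\varphi$ and $q(y)=c/(1+y^2)$, so that $d$ is constant. Cauchy's estimates and \eqref{eq:b} give $|\varphi_n^{(k)}|\le C^{k+1}(k!+\xi_n^k)b_n$ for $n\ge1$. Also $\int b_n(y)\ln(2+|y|)\ud y\le Cn^2$. Hence, by \eqref{eq:win} and \eqref{eq:winc},
\[
\int|\varphi^{(k)}(y)|\ln(2+|y|)\ud y\le C^{k+1}\Big(k!+\sum_nn^2\omega_n\xi_n^k\Big)\le C^{k+1}M_k .
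\]
So the channel is of class $\{H^{n+1}M_n\}$, and Lemma~\ref{lem:gap} gives uniqueness.

Finally, condition 1 of \cite{ZamPaoDar} holds since $\varphi$ is entire. Condition 2 holds with our $q$ and the upper envelope $\sup_{|x|\le A}\varphi(y-x)$, which has a finite logarithmic moment. Condition 4(c) holds because an input with constant marginal information density on $\mathbb S$ would be optimal, hence equal to $\mu_0$. \hfill$\blacksquare$

\section{Examples}\label{sec:exa}
\subsection{Additive Channels}
Theorem~\ref{th:add} covers Gaussian, Cauchy, and logistic noise, each added to any independent interference. The interference may have an infinite logarithmic moment. The theorem also covers densities with zeros, such as $y^2\gamma_1(y)$ and $(1-\cos y)/(\pi y^2)$. Both features are excluded by the assumptions of \cite{FahAbo}.

\subsection{A Nowhere Analytic Channel}
Let $\varphi(y)$ be proportional to $\gamma_1(y)\big[1+\sum_{k\ge1}e^{-2^k/k}\cos(2^ky)\big]$. The bracket exceeds $1/2$ and is nowhere analytic, by Hadamard's gap theorem. For $n\ge1$, its $n$th derivative is bounded by $\sum_k2^{kn}e^{-2^k/k}\le(Cn\ln(n+1))^n$. Take $J=[-A,A+1]$, $Q$ constant, and $q(y)=ce^{-y^2}$. Then (C1) holds with $M_n=C^{n+1}\prod_{k=1}^nk\ln(k+1)$, and Lemma~\ref{lem:gap} gives (C2). The optimal input is thus finitely discrete for every $A$.

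\subsection{Nonadditive Channels}
Consider a nondegenerate one-parameter exponential family whose natural parameter is the input. Let $\mathbb S$ be a compact subset of the interior of the parameter interval, and choose $J$ in that interior with $\max J>\max\mathbb S$. Both parts of Proposition~\ref{prop:check} apply. The Rayleigh fading channel of \cite{ZamPaoDar} is such a family, with natural parameter $-1/(1+x^2)$, so no envelopes have to be constructed for it.

Condition (C2) cannot be omitted. Let $J=\mathbb S=[-\pi,\pi]$, and let $p(y|x)$ be proportional to $1/(5-4\cos(y-x))$ for $y\in[-\pi,\pi)$. Proposition~\ref{prop:check}(a) applies, and the optimal output is uniform. No Fourier coefficient of the kernel vanishes, so the optimal input is uniform too.

\section{Conclusion}\label{sec:con}
Among the classes $\{H^{n+1}M_n\}$, with $(M_n)$ log-convex and $H$ arbitrary, Carleman's condition is necessary and sufficient for all nondegenerate peak power limited scalar channels to have finitely discrete optimal inputs. For additive noise with $B(\tau)\le C$ and $R\le CA$, the worst-case number of mass points is $e^{\pi A/(2\tau)}$, up to factors polynomial in $A/\tau$.

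Our extremal noises depend on $A$. We do not know whether one fixed noise can produce exponential growth, and we do not claim that \eqref{eq:add} is tight for familiar laws such as the Cauchy or logistic one.

\appendices
\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
Put $\omega_0=1$, $p_n=\varphi_n*\mu_0$, and $P=\sum_{n\ge0}\omega_np_n=Zp_{\mu_0}$. The functions $\varphi$ and $P$ are bounded above, and bounded below by a multiple of $1/(1+y^2)$. Since $\sum n^2\omega_n<\infty$, the density $\varphi$ has a finite logarithmic moment. All entropies are therefore finite, and
\[
Z\,i(\cdot;\mu_0)=\mathrm{const}-\sum_{n\ge0}\omega_n\,\varphi_n*\ln P .
\]
Let $E_n=\ln\big(P/(\omega_np_n)\big)\ge0$.

The term $n=0$ equals $\rho*(f_0+r_0)$, where
\begin{equation}\label{eq:r0}
r_0=-\gamma_s*E_0 .
\end{equation}
We have $E_0\le\ln(1+C/(Lp_0))$ and $-\ln p_0(y)\le C_A(1+y^2)$. Hence $\sup_yE_0(y)/(1+y^4)\to0$ as $L\to\infty$. This gives the bounds on $r_0$ and $r_0''$.

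Now let $n\ge1$. Since $|(\ln b_n)'|\le C/s_n$ and $\mu_0$ is symmetric,
\[
p_n(y)=b_n(y)(1+a_nm_n\cos\xi_ny)\,e^{O(A/s_n)} .
\]
In particular, $p_n$ is comparable to $b_n$. For $k\ge1$ with $k\ne n$, put $t=L^{|k^2-n^2|}\ge L^{k+n}$. Then
\[
\int\sqrt{b_np_k}\ud y\le C\int_0^\infty\frac{\sqrt t\ud y}{(1+y)(t+y)}=C\frac{\sqrt t\,\ln t}{t-1}\le CL^{-(k+n)/4}.
\]
Also $\int\sqrt{b_np_0}\ud y\le C_As_n^{-1/2}$. The inequality $\ln(1+\sum t_k)\le\sum\sqrt{t_k}$ now gives
\begin{equation}\label{eq:En}
\int b_nE_n\ud y\le C_A\,\omega_n^{-1/2}L^{-n/4}.
\end{equation}
Next, write
\[
\ln P(y+x)=\ln\big(\omega_nb_n(y)\big)+\ln\big(1+a_nm_n\cos\xi_n(y+x)\big)+O\Big(\frac{A+|x|}{s_n}\Big)+E_n(y+x),
\]
and integrate against $\varphi_n(y)$. The first term gives a constant.

For the second term, $\hat b_n$ vanishes at all nonzero multiples of $\xi_n$. So integrating a smooth function of period $2\pi/\xi_n$ against $b_n$ returns its mean. The first cosine coefficient of $\vartheta\mapsto\ln(1+a\cos\vartheta)$ is $2\beta(a)$. The second term therefore gives exactly a constant plus $(-1)^n\kappa_n\cos\xi_nx$.

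Call the contribution of the last two terms $-r_n(x)$. Thus
\begin{equation}\label{eq:rn}
r_n(x)=\mathrm{const}+(-1)^n\kappa_n\cos\xi_nx-(\varphi_n*\ln P)(x).
\end{equation}
Since $b_n(y-x)\le C(1+x^2)b_n(y)$, estimate \eqref{eq:En} gives the stated bound on $\omega_nr_n$. Finally, convolution with $\chi$ leaves constants, $\cos\xi_nx$, and $\varphi_n$ unchanged. By \eqref{eq:rn} and Fubini's theorem, it leaves $r_n$ unchanged. \hfill$\blacksquare$

\section{Quoted Theorems}\label{app:thm}
\begin{theorem}[Bang \cite{Ban}; see {\cite[Theorem A]{NazSodVol}}]
Let $(M_n)$ be positive and log-convex, with $\sum M_{n-1}/M_n=\infty$. Let $f$ be smooth on a compact interval $J$, with $|f^{(n)}|\le M_n$ for all $n\ge0$ and $\Delta=\max_J|f|>0$. Then the number $K$ of zeros of $f$ is finite and satisfies \eqref{eq:bang}.
\end{theorem}

\begin{theorem}[Green function and Jensen's inequality; see \cite{Ran}]
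With $k=\pi/(2r)$, the Green function of $\Sigma_r$, obtained from that of a half-plane through $z\mapsto e^{kz}$, is
\begin{equation}\label{eq:green}
\mathcal G_r(z,\zeta)=\frac12\ln\Big(1+\frac{2\cos(k\im z)\cos(k\im\zeta)}{\cosh(k\re(z-\zeta))-\cos(k\im(z-\zeta))}\Big).
\end{equation}
If $U$ is bounded and analytic on $\Sigma_r$ and $U(z)\ne0$, then
\begin{equation}\label{eq:jensen}
\sum_{\zeta:\,U(\zeta)=0}\mathcal G_r(z,\zeta)\le\ln\frac{\sup|U|}{|U(z)|}.
\end{equation}
\end{theorem}

\begin{theorem}[Log-concavity; see \cite{SauWel}]\label{th:lc}
Convolution preserves log-concavity of densities. If $f_1,f_2$ are densities and $f_k(x)e^{x^2/(2v_k)}$ is log-concave for $k=1,2$, with $v_k>0$, then so is $(f_1*f_2)(x)e^{x^2/(2(v_1+v_2))}$.
\end{theorem}

\begin{theorem}[Schauder--Tychonoff; see {\cite[Ch.~5]{Rud}}]
A continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point.
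\end{theorem}

\begin{thebibliography}{99}
\bibitem{Smi} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, pp. 203--219, 1971.
\bibitem{ShaBar} S.~Shamai and I.~Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~4, 1995.
\bibitem{AboTroSha} I.~Abou-Faycal, M.~Trott, and S.~Shamai, ``The capacity of discrete-time memoryless Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~4, 2001.
\bibitem{ChaHraKsc} T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
\bibitem{ElmDum} A.~Elmoslimany and T.~M. Duman, ``On the discreteness of capacity-achieving distributions for fading and signal-dependent noise channels with amplitude-limited inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
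\bibitem{Tch} A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp. 2773--2778, 2004.
\bibitem{FahAbo} J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' arXiv:1602.00878, 2016.
\bibitem{ZamPaoDar} V.~Zambianchi, E.~Paolini, and D.~Dardari, ``Capacity achieving peak power limited probability measures: Sufficient conditions for finite discreteness,'' arXiv:1411.2364, 2014.
\bibitem{DytYag} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp. 2006--2022, 2020.
\bibitem{BarDytSha} L.~Barletta, A.~Dytso, and S.~Shamai, ``Improved bounds on the number of support points of the capacity-achieving input for amplitude constrained Poisson channels,'' arXiv:2401.05045, 2024.
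\bibitem{WanBarDyt} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.
\bibitem{FirBarDyt} I~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{Li} L.~Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Vaa} J.~D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, pp. 183--216, 1985.
\bibitem{Ban} T.~Bang, ``The theory of metric spaces applied to infinitely differentiable functions,'' \emph{Math. Scand.}, vol.~1, pp. 137--152, 1953.
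\bibitem{NazSodVol} F.~Nazarov, M.~Sodin, and A.~Volberg, ``Lower bounds for quasianalytic functions, I. How to control smooth functions,'' \emph{Math. Scand.}, vol.~95, 2004; arXiv:math/0208233.
\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SauWel} A.~Saumard and J.~A. Wellner, ``Log-concavity and strong log-concavity: A review,'' \emph{Statist. Surv.}, vol.~8, pp. 45--114, 2014.
\bibitem{Rud} W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.
\end{thebibliography}
\end{document}
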